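# The kernel query complexity of data sparse regression with ϵ-insensitive losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regressors learned with ϵ-insensitive losses may have few support vectors, and one hopes that they are then cheap to train. We determine how cheap, in the worst case, for randomized algorithms that see the inputs only through kernel evaluations and are charged only for these. Consider $n\ge20$ points, at most $m\ge3$ support vectors, a regularization parameter $\lambda$, a kernel bounded by one, and a known lower bound $\sigma\in[0,1/2]$ on the eigenvalues of the kernel matrix. For any number of outputs, and with an intercept, exact training takes $\Theta(n\min\{n,\kappa m\})$ evaluations. Here $\kappa=\max\{1,1/(\lambda n+\sigma)\}$ for the squared loss and for expectile losses with levels bounded away from 0 and 1, while $\kappa=1/\sigma$ for quantile losses. In particular, when $\sigma=0$, quantile regression may need $\Omega(n^2)$ evaluations with only two support vectors. The lower bound uses the Gaussian kernel on high-dimensional inputs. It is matched, without logarithmic factors, by a new randomized active set algorithm. For quantile regression we also give matching bounds for reaching a sufficiently small dual suboptimality.

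**Keywords:** Data sparsity, Query complexity, Active set, Quantile regression, Operator-valued kernel.

## 1. Introduction

Data sparsity has an obvious benefit at prediction time: a kernel regressor with $m$ support vectors is evaluated with $m$ calls to the kernel, whatever the sample size $n$. The benefit at training time is less clear, since the support vectors must first be found. Checking a candidate solution takes $nm$ kernel evaluations, which is a customary yardstick for solvers (Bottou and Lin, 2007). Shrinking heuristics try to approach it in practice (Joachims, 1999).

Sangnier et al. (2017) extended the ϵ-insensitive loss of support vector regression (Drucker et al., 1997) to multivariate least squares, quantile and expectile regression. They named faster training as a possible reward of sparsity, and observed that an active set strategy accelerates their solver when ϵ is large. They left further improvement of the training procedure to future work. This paper asks how far any such improvement can go.

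Counting kernel evaluations makes unconditional lower bounds possible. Cesa-Bianchi et al. (2015) gave such bounds for additive errors in the objective. Fernández et al. (2019) gave nearly tight ones for ridge regression, in terms of the effective dimension. In a different model, Backurs et al. (2017) derived conditional time lower bounds for Gaussian kernel machines from the closest pair problem. None of these bounds is expressed in terms of the sparsity of the solution.

Among algorithms, the sampling method of Clarkson (1995), applied to support vector machines by Balcázar et al. (2001), is efficient when *every subsample* has a sparse solution. Conditional gradient methods are approximate, and their bounds depend on the accuracy (Clarkson, 2010). The closest result we know that assumes only a sparse final solution is due to Zhang (2011), building on Shalev-Shwartz et al. (2010). In our notation, it shows that orthogonal matching pursuit finds the $m$-sparse minimizer of an unconstrained quadratic from $O(\kappa m\log(2\kappa m))$ columns of its matrix. Somani et al. (2018) gave lower bounds for that particular algorithm. These analyses require a smooth objective. The dual problems of Sangnier et al. combine a non-differentiable penalty, possibly box constraints, and one linear constraint per output.

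We show that, for these problems, the worst-case cost is of order $n\min\{n,\kappa m\}$, where the condition number $\kappa$ and the cost model are defined in Section 2. The yardstick $nm$ is therefore out of reach in general. We first prove a lower bound for all randomized adaptive algorithms, even those that locate the support vectors only approximately (Section 3). We then give an algorithm that finds the exact solution from $O(\kappa m)$ columns in expectation, without knowing $m$ (Section 4). Finally, we specialize both results to the usual losses and treat approximate training for quantile regression (Section 5). Proofs are in Appendix B.

## 2. Framework

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $1/0=\infty$. The norm $\|\cdot\|$ is Euclidean, $\mathbb 1$ is the all-ones vector, $\preceq$ is the semi-definite order, and $\triangle$ is the symmetric difference. The function $\chi$ equals 0 when its condition holds and $\infty$ otherwise. The conjugate of $\ell$ is $\ell^\star$. The support of $\boldsymbol\alpha\in(\mathbb R^p)^n$ is $\{i:\boldsymbol\alpha_i\neq0\}$.

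**General framework.** Let $\ell:\mathbb R^p\to\mathbb R$ be convex, with unique minimum $\ell(0)=0$. For $\epsilon>0$, set $\ell_\epsilon(\boldsymbol\xi)=\min_{\|\boldsymbol d\|\le\epsilon}\ell(\boldsymbol\xi-\boldsymbol d)$. Given $\lambda>0$ and a $p\times p$ matrix-valued kernel $K$ with reproducing kernel Hilbert space $\mathcal H$, the learning problem is

$$
\underset{h\in\mathcal H,\ \boldsymbol b\in\mathbb R^p}{\text{minimize}}\quad \frac\lambda2\|h\|_{\mathcal H}^2+\frac1n\sum_{i=1}^n\ell_\epsilon(\boldsymbol y_i-h(\mathbf x_i)-\boldsymbol b).\tag{P1}
$$

Put $\Lambda=\lambda n$ and $\mathbf K=(K(\mathbf x_i,\mathbf x_j))_{i,j\le n}$. After multiplication by $\lambda n^2$, the dual of Sangnier et al. (2017, Proposition 1) is the minimization of

$$
D(\boldsymbol\alpha)=\frac12\langle\boldsymbol\alpha,\mathbf K\boldsymbol\alpha\rangle+\Lambda\sum_{i=1}^n\Big(\ell^\star(\boldsymbol\alpha_i)+\epsilon\|\boldsymbol\alpha_i\|-\langle\boldsymbol\alpha_i,\boldsymbol y_i\rangle\Big)+\chi_{\sum_i\boldsymbol\alpha_i=0}.\tag{P2}
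$$

A solution $\hat{\boldsymbol\alpha}$ gives $\hat h=\Lambda^{-1}\sum_iK(\cdot,\mathbf x_i)\hat{\boldsymbol\alpha}_i$. Its support $S$ indexes the support vectors.

**Cost of training.** For $\sigma\in[0,1/2]$, let $\mathcal I(m,\sigma)$ be the class of instances such that

- $K(\mathbf x_i,\mathbf x_i)\preceq I_p$ for all $i$, and $\mathbf K\succeq\sigma I$;
- (P2) has a solution with at most $m$ support vectors.

Taking $\sigma=0$ means that nothing is assumed about conditioning.

An algorithm knows the labels, the loss and all the parameters. It learns about the inputs only by choosing pairs $(i,j)$, adaptively and possibly at random, and receiving $K(\mathbf x_i,\mathbf x_j)$. Its *cost* is the number of these evaluations, and other computations are free. Reading *column* $j$ means evaluating the $n$ pairs $(i,j)$.

We denote by $\mathsf Q(m,\sigma)$ the least worst-case expected cost of an algorithm that solves (P2) with probability at least $2/3$ on every instance of $\mathcal I(m,\sigma)$.

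**Curvature of the loss.** The upper and lower bounds use, respectively, the following properties.

- **(L1)** The function $\ell^\star-\frac\gamma2\|\cdot\|^2$ is convex, where $\gamma\ge0$.
- **(L2)** There are a unit vector $\boldsymbol u$ and numbers $\rho>0$, $\Gamma\ge0$ such that, whenever $|c|\le\rho$, the function $\ell^\star$ has at $c\boldsymbol u$ a subgradient of norm at most $\Gamma|c|$.

The associated condition numbers are

$$
\kappa=\max\Big\{1,\frac1{\Lambda\gamma+\sigma}\Big\},\qquad \underline\kappa=\max\Big\{1,\frac1{\Lambda\Gamma+\sigma}\Big\}.
$$

They coincide for the squared, absolute and pinball losses (Section 5).

## 3. A lower bound for finding the support vectors

**Theorem 1 (Lower bound).** *Assume (L2). Let $n\ge20$, $3\le m\le n$ and $\sigma\in[0,1/2]$. There is a finite family of instances in $\mathcal I(m,\sigma)$, with common labels and kernel $e^{-\|\mathbf x-\mathbf x'\|^2}I_p$ on $\mathbb R^n$, each with a unique dual solution, for which the following holds.*

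*Suppose that, on every instance of the family, an algorithm returns with probability at least $2/3$ a set $\tilde S$ such that $|\tilde S\triangle S|\le|S|/6$. Then, on some instance, its expected cost is at least*

$$
10^{-7}\,n\min\{n,\underline\kappa m\}.
$$

*If $\underline\kappa\ge800$, the same bound holds for returning $\boldsymbol\alpha$ such that $\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|\le\|\hat{\boldsymbol\alpha}\|/5$.*

The theorem holds for every $p$, $\lambda$ and $\epsilon$. It applies to the coordinate descent of Sangnier et al. (2017), combined with any screening or active set rule based on kernel values. We have not optimized the constant.

The hard sample consists of $q\asymp m$ groups of $r$ points and a large pool of other points. One member of each group is secretly close to a member of the pool. In the solution, these two points have coefficients of opposite signs, and their joint contribution brings the rest of the group inside the ϵ-tube. Positive definiteness permits groups of size $r\asymp\min\{\underline\kappa,n/m\}$. Each pair affects a single entry of the kernel matrix, up to symmetry, so finding it costs $\Omega(rn)$.

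Close pairs also underlie the reduction of Backurs et al. (2017). The additional requirement here is that the pairs carry the solution, under a prescribed regularization and conditioning.

## 4. A matching active set algorithm

### 4.1. Description

Assume $\kappa<\infty$ and put $\mathbf K_0=\mathbf K-\sigma I\succeq0$. Write

$$
\kappa D(\boldsymbol\alpha)=G(\boldsymbol\alpha)+\frac\kappa2\langle\boldsymbol\alpha,\mathbf K_0\boldsymbol\alpha\rangle .
$$

The function $G$ is closed and 1-strongly convex, satisfies $G(0)=0$, and is known without any kernel evaluation.

Once the columns in a set $W$ have been read, we can form the Nyström approximation (Williams and Seeger, 2001)

$$
\mathbf K_W=\mathbf K_0[\cdot,W]\;\mathbf K_0[W,W]^{\dagger}\;\mathbf K_0[W,\cdot],
$$

where $\dagger$ denotes the pseudo-inverse and $\mathbf K_\emptyset=0$. A classical active set method would force the coefficients outside $W$ to vanish. We leave them free and penalize them instead:

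$$
\underset{\boldsymbol\alpha}{\text{minimize}}\quad G(\boldsymbol\alpha)+\frac\kappa2\langle\boldsymbol\alpha,\mathbf K_W\boldsymbol\alpha\rangle+\mu\sum_{i\notin W}\|\boldsymbol\alpha_i\|.\tag{P3}
$$

By the duality between (P1) and (P2), this penalty gives a wider tube to the unread points.

**Algorithm 1** (Randomized active set).

> Set $W=\emptyset$ and $\mu=\mu_0$, where $\mu_0>0$ and $\mu_0^2\ge-2\kappa\min G$. Repeat:
>
> 1. Let $\boldsymbol\alpha$ solve (P3).
> 2. If $\boldsymbol\alpha$ is supported in $W$ and $-\kappa\mathbf K_0\boldsymbol\alpha\in\partial G(\boldsymbol\alpha)$, return $\boldsymbol\alpha$.
> 3. Set $\omega_i=\dfrac{3\kappa\|\boldsymbol\alpha_i\|}{2\mu}$ for $i\notin W$, and $Z=1+\sum_{i\notin W}\omega_i$.
> 4. Take one random action. With probability $\omega_i/Z$, read column $i$ and add $i$ to $W$. With probability $1/Z$, halve $\mu$.

Step 2 uses only columns already read, and it certifies optimality for (P2).

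### 4.2. Number of columns

**Theorem 2 (Upper bound).** *Assume (L1), $\kappa<\infty$, $\mathbf K\succeq\sigma I$ and $K(\mathbf x_i,\mathbf x_i)\preceq I_p$ for all $i$. Algorithm 1 stops almost surely and returns the solution of (P2). The number of columns it reads satisfies*

$$
\mathbb E|W|\le 1+\Big(4+\frac94\kappa\Big)|S|.
$$

*If $S\ne\emptyset$, the expected number of iterations exceeds this bound by at most $3+\big(\log_2(\mu_0/\min_{i\in S}\|\hat{\boldsymbol\alpha}_i\|)\big)_+$.*

The number of columns is bounded independently of $n$, of $p$, of the size of the nonzero coefficients, and of how close the other points are to the boundary of the tube. Nothing is assumed about subsamples.

Random column selection (Chen et al., 2025) and a geometrically decreasing penalty (Xiao and Zhang, 2013) are known devices. The bound comes from the way Step 4 couples them. In the proof, the cost of a column outside $S$ is offset, on average, by a decrease of the Nyström error at the solution. Each support vector contributes only $O(\kappa)$ to the total, summed over all values of $\mu$.

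Since no column is read twice, Theorems 1 and 2 give the following.

**Corollary 3.** *Under (L1) and (L2), for $n\ge20$, $3\le m\le n$ and $\sigma\in[0,1/2]$,*

$$
10^{-7}\,n\min\{n,\underline\kappa m\}\le\mathsf Q(m,\sigma)\le8\,n\min\{n,\kappa m\}.
$$

## 5. Examples of ϵ-insensitive losses

We keep the assumptions of Corollary 3 on $n$, $m$ and $\sigma$. For levels $\boldsymbol\tau\in(0,1)^p$, let $\tau_*=\min_j\min(\tau_j,1-\tau_j)$.

### 5.1. Least mean squares

Here $\ell^\star=\frac12\|\cdot\|^2$, so $\gamma=\Gamma=1$. Without a conditioning assumption,

$$
\mathsf Q(m,0)=\Theta\Big(\min\Big\{n^2,\ nm+\frac m\lambda\Big\}\Big).
$$

When $\lambda\ge1/n$, finding the solution costs no more than checking it, up to a constant. Sparsity gives a subquadratic worst-case cost exactly when $m=o(\min\{n,\lambda n^2\})$.

### 5.2. Expectile regression

Here $\ell^\star(\boldsymbol\alpha)=\frac12\sum_j|\tau_j-\mathrm I_{\alpha_j<0}|^{-1}\alpha_j^2$, where $\mathrm I$ is the 0–1 indicator. We may take $\gamma=1$ and $\Gamma=1/\tau_*$, so that $\underline\kappa\ge\tau_*\kappa$. The complexity is that of least squares, up to a factor depending only on $\tau_*$. For $p>1$, the hard labels are general vectors of $\mathbb R^p$ and need not be copies of one scalar.

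### 5.3. Quantile regression and least absolute deviation

For the multiple pinball loss, $\ell^\star$ is the characteristic function of the box $\prod_j[\tau_j-1,\tau_j]$. We take $\gamma=\Gamma=0$, $\boldsymbol u=\mathbb 1/\sqrt p$ and $\rho=\tau_*\sqrt p$. The $\ell_1$ loss is handled in the same way, with $\rho=\sqrt p$. In both cases, for every $\lambda$,

$$
\mathsf Q(m,\sigma)=\Theta\big(n\min\{n,m/\sigma\}\big).
$$

The hard labels are multiples of $\mathbb 1$, as joint quantile regression requires. For $\sigma=0$ and $m=3$, the hard instances have exactly two support vectors, and a constant fraction of the kernel matrix must be read to find them.

Sparsity helps again if an approximation suffices. Call $\boldsymbol\alpha$ a *$\delta$-solution* if $D(\boldsymbol\alpha)\le\min D+\lambda n^2\delta$. This is dual suboptimality $\delta$ on the scale of (P1).

**Theorem 4 (Approximate quantile regression).** *Consider the multiple pinball loss, with $n\ge20$, $3\le m\le n$ and*

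$$
0<\delta\le10^{-6}\,\tau_*^2\,m\min\Big\{\frac p{\lambda n^2},\ \lambda\epsilon^2\Big\}.
$$

*The least worst-case expected cost of returning a $\delta$-solution with probability at least $2/3$ on $\mathcal I(m,0)$ is*

$$
\Theta\Big(\min\Big\{n^2,\ \frac{p\,m^2}{\lambda n\delta}\Big\}\Big),
$$

*with constants depending only on $\tau_*$.*

The new part of this theorem is the lower bound. The upper bound combines conditional gradient steps (Clarkson, 2010; Bach, 2015) with column sampling in the spirit of Clarkson et al. (2012).

## 6. Conclusion

For the ϵ-insensitive losses considered here, and in the worst case, exact training costs about $\kappa$ kernel columns per support vector, until the whole matrix has been read. Two questions remain. Our hard inputs lie in $\mathbb R^n$, and low-dimensional inputs may allow a smaller cost. Moreover, Algorithm 1 solves (P3) exactly at each iteration, and we do not know whether its total running time can be brought close to its number of kernel evaluations.

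## References

F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 2015.

A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In *NIPS*, 2017.

J. Balcázar, Y. Dai, and O. Watanabe. A random sampling technique for training support vector machines. In *ALT*, 2001.

L. Bottou and C.-J. Lin. Support vector machine solvers. In *Large-Scale Kernel Machines*. MIT Press, 2007.

N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

Y. Chen, E.N. Epperly, J.A. Tropp, and R.J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 2025.

K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

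K.L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 2010.

K.L. Clarkson, E. Hazan, and D.P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.

H. Drucker, C.J.C. Burges, L. Kaufman, A.J. Smola, and V. Vapnik. Support vector regression machines. In *NIPS 9*, 1997.

M. Fernández, D.P. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. In *ICML*, 2019.

T. Joachims. Making large-scale SVM learning practical. In *Advances in Kernel Methods*. MIT Press, 1999.

M. Sangnier, O. Fercoq, and F. d'Alché-Buc. Data sparse nonparametric regression with ϵ-insensitive losses. In *ACML*, 2017.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.

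R. Somani, C. Gupta, P. Jain, and P. Netrapalli. Support recovery for orthogonal matching pursuit: upper and lower bounds. In *NeurIPS*, 2018.

C.K.I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *NIPS 13*, 2001.

L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 2013.

T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 2011.

## Appendix A. Remarks

**Remark 1.** The hard kernel matrices are invertible. On these instances, computing the solution $\hat h$ of (P1) as a kernel expansion over the sample is the same as computing $\hat{\boldsymbol\alpha}$. Theorem 1 thus applies to exact primal solvers too. Conversely, the columns read by Algorithm 1 determine every $\hat h(\mathbf x_i)$, so an optimal intercept needs no further evaluation.

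**Remark 2.** The proof of Theorem 2 uses only that $G$ is known, closed and 1-strongly convex, with $G(0)=0$. The theorem remains true for $\epsilon=0$, without the intercept, or under further known closed convex constraints satisfied by 0.

## Appendix B. Technical details

### B.1. Hard instances

Let $q,r\ge1$ be integers with $qr\le n/20$. Partition $[n]$ into groups $A_1,\dots,A_q$ of size $r$, a singleton $\{o\}$, and a pool $B$. Let $J_{ii'}=1$ if $i$ and $i'$ lie in the same part, and $J_{ii'}=0$ otherwise. Note that $J\succeq0$.

A *secret* is a list of pairs $(a_j,b_j)\in A_j\times B$, $j\in[q]$, with distinct $b_j$. Its matrix $M$ has ones at $(a_j,b_j)$ and $(b_j,a_j)$, and zeros elsewhere.

**Lemma 5 (Inputs).** *In each of the two cases below, there are $d,t\in(0,1)$ and $g',w\ge0$, independent of the secret, such that for every secret*

$$
\mathbf k=dI+g'J+tM+w\mathbb 1\mathbb 1^\top\tag{1}
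$$

*equals $(e^{-\|\mathbf x_i-\mathbf x_{i'}\|^2})_{i,i'}$ for some $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^n$. The cases are:*

- *(a) $t<d$ and $\mathbf k\succeq I/2$;*
- *(b) $\frac1{240r}\le t-d\le\frac1{20r}$ and $\mathbf k\succeq\frac1{800r}I$.*

**Proof.** Consider $X=\frac s2(I+gJ+\theta M)$. If $X\succeq0$, it is the Gram matrix of $n$ points of $\mathbb R^n$. The squared distance between two distinct points is $s$ within a part, $s(1+g-\theta)$ for a secret pair, and $s(1+g)$ otherwise. Hence (1) holds with

$$
w=e^{-s(1+g)},\qquad d=1-e^{-s},\qquad g'=e^{-s}-w,\qquad t=e^{-s(1+g-\theta)}-w .
$$

For (a), take $s=2$, $g=0$ and $\theta=1/2$. Since $M\succeq-I$, we have $X\succeq0$ and $\mathbf k\succeq(d-t)I=(1-e^{-1})I$.

For (b), take $s=1/5$, $g=1/(4r)$ and $\theta=1+g/3$. Let $v\in\mathbb R^n$ and $\Sigma_j=\sum_{i\in A_j}v_i$. By the Cauchy–Schwarz inequality,

$$
v_{a_j}^2\le\Big(\frac1g+r-1\Big)\Big(g\Sigma_j^2+\sum_{i\in A_j\setminus\{a_j\}}v_i^2\Big),
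$$

and $1/g+r-1\le5/(4g)$. With $\eta=g/30$, it follows that

$$
v^\top(I+gJ+\theta M-\eta I)v\ \ge\ \sum_{j=1}^q\Big[(1-\eta)\Big(\big(1+\tfrac{4g}5\big)v_{a_j}^2+v_{b_j}^2\Big)+2\theta v_{a_j}v_{b_j}\Big].
$$

Each bracket is nonnegative because, for $g\le1/4$,

$$
(1-\eta)^2\big(1+\tfrac{4g}5\big)\ge1+\tfrac{11g}{15}-\tfrac{4g^2}{75}\ge\big(1+\tfrac g3\big)^2 .
$$

Thus $2X\succeq s\eta I$. Now $\mathbf k_{ii'}=we^{2X_{ii'}}$, and $w\ge e^{-1/4}\ge3/4$. Expanding the exponential and applying the Schur product theorem gives

$$
\mathbf k\succeq2wX\succeq\frac g{200}I=\frac1{800r}I.
$$

Finally,

$$
t-d=(e^{-2sg/3}-1)+w(e^{sg}-1)\ge sg\Big(\frac34-\frac23\Big)=\frac1{240r},
$$

and $t-d\le e^{-s}-w\le sg=1/(20r)$. ∎

**Lemma 6 (Labels).** *Assume (L2), and let $\mathbf K=\mathbf k\otimes I_p$. According to the case of Lemma 5, suppose that:*

- *(a) $r=1$, $\beta=\dfrac t{2(d+\Lambda\Gamma)}$ and $0<\nu\le\min\{\rho/q,\Lambda\epsilon\}$; or*
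- *(b) $\Lambda\Gamma\le\dfrac1{800r}$, $\beta=1$ and $0<\nu\le\min\{\rho,20r\Lambda\epsilon\}$.*

*There are labels, independent of the secret, for which the unique solution of (P2) is $\hat{\boldsymbol\alpha}_i=c_i\boldsymbol u$, where*

$$
c_{a_j}=\nu,\qquad c_{b_j}=-\beta\nu,\qquad c_o=-q(1-\beta)\nu,
$$

*and all other $c_i$ vanish. If $\Gamma=0$, the labels are multiples of $\boldsymbol u$.*

**Proof.** We have $\sum_ic_i=0$ and $|c_i|\le\rho$. Since $\mathbf K\succ0$, it suffices to check that the residuals $\boldsymbol\xi_i=\boldsymbol y_i-(\mathbf kc)_i\boldsymbol u/\Lambda$ satisfy

$$
\boldsymbol\xi_i\in\partial\ell^\star(c_i\boldsymbol u)+\epsilon\,\partial\|\cdot\|(c_i\boldsymbol u)\qquad\text{for all }i.\tag{2}
$$

When $c_i=0$, condition (2) follows from $\|\boldsymbol\xi_i\|\le\epsilon$, because $0\in\partial\ell^\star(0)$. By (1),

$$
(\mathbf kc)_i=\begin{cases}g'\nu+\nu(d-t\beta)\,\mathrm I_{i=a_j}&i\in A_j,\\ -g'q\beta\nu+\nu(t-d\beta)\,\mathrm I_{i\in\{b_1,\dots,b_q\}}&i\in B,\\ (d+g')c_o&i=o.\end{cases}
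$$

Let $\boldsymbol\zeta_A,\boldsymbol\zeta_B,\boldsymbol\zeta_o$ be subgradients given by (L2) at $\nu\boldsymbol u$, $-\beta\nu\boldsymbol u$ and $c_o\boldsymbol u$. Give the following labels to all points of the groups, to all points of the pool, and to $o$:

$$
\begin{aligned}
\boldsymbol y_A&=\big((\mathbf kc)_{a_1}/\Lambda+\epsilon\big)\boldsymbol u+\boldsymbol\zeta_A,\\
\boldsymbol y_B&=\big((\mathbf kc)_{b_1}/\Lambda-\epsilon\big)\boldsymbol u+\boldsymbol\zeta_B,\\
\boldsymbol y_o&=\big((\mathbf kc)_o/\Lambda+\epsilon\operatorname{sign}c_o\big)\boldsymbol u+\boldsymbol\zeta_o .
\end{aligned}
$$

These labels do not depend on the secret, and (2) holds at every $a_j$, every $b_j$ and $o$.

At any other point of the pool,

$$
\boldsymbol\xi_i=-\big(\epsilon-\nu(t-d\beta)/\Lambda\big)\boldsymbol u+\boldsymbol\zeta_B .
$$

In both cases, $\Lambda\Gamma\beta<t-d\beta$ and $\nu(t-d\beta)\le\Lambda\epsilon$. Therefore $\|\boldsymbol\xi_i\|\le\epsilon-\nu(t-d\beta)/\Lambda+\Gamma\beta\nu<\epsilon$.

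The groups have other points only in case (b). There, $\boldsymbol\xi_i=(\epsilon-\nu(t-d)/\Lambda)\boldsymbol u+\boldsymbol\zeta_A$, and the same estimate applies. ∎

### B.2. Lower bound

**Lemma 7 (Search).** *Consider the instances of Lemma 6, one for each secret. Suppose that, on each of them, an algorithm returns with probability at least $2/3$ a set $\tilde S$ such that $|\tilde S\triangle S|\le|S|/6$. Under a uniformly random secret, its expected cost is at least $nqr/90$.*

**Proof.** Let $T_j$ count the queries with one index in $A_j$ and the other in $B$. Define the event

$$
E_j=\big\{\tilde S\cap A_j=\{a_j\},\ \ b_j\in\tilde S,\ \ |\tilde S\cap B|\le2q\big\}.
$$

Since $|S|\le2q+1\le3q$, a successful output has at most $q/2$ errors. The sets $A_j\cup\{b_j\}$ are disjoint, so at least $q/2$ of the events $E_j$ then occur. Hence $\sum_j\mathbb P(E_j)\ge q/3$.

Fix $j$, the random bits of the algorithm, and all pairs except the $j$th. That pair is then uniform among

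$$
U=r(|B|-q+1)\ge0.9\,nr\ge18q
$$

candidates. Make a reference run in which queries are answered by (1) with the $j$th pair deleted from $M$. Interrupt it just before it would make more than $U/9$ queries between $A_j$ and $B$.

This run queries at most $U/9$ candidates. For every other candidate, the actual run coincides with the reference run up to its end. If moreover $T_j\le U/9$, the two runs have the same output. A fixed output satisfies $E_j$ for at most $2q$ candidates. Thus

$$
\mathbb P(E_j,\ T_j\le U/9)\le\frac{U/9+2q}U\le\frac29 .
$$

It follows that $\sum_j\mathbb P(T_j>U/9)\ge q/9$, and so $\mathbb E\sum_jT_j\ge qU/81\ge nqr/90$. ∎

**Proof of Theorem 1.** Take

$$
q=\min\{\lfloor(m-1)/2\rfloor,\lfloor n/20\rfloor\}.\tag{3}
$$

Then $q\ge m/40$ and $|S|\le2q+1\le m$.

If $\underline\kappa<800$, use case (a) with $r=1$. The instances belong to $\mathcal I(m,\sigma)$, and $qr\ge\underline\kappa m/32000$.

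If $\underline\kappa\ge800$, use case (b) with $r=\lfloor\min\{\underline\kappa/800,\ n/(20q)\}\rfloor\ge1$. Then $\Lambda\Gamma+\sigma\le1/(800r)$, so Lemma 6 applies and the instances belong to $\mathcal I(m,\sigma)$. Moreover, $qr\ge\min\{\underline\kappa m/64000,\ n/40\}$.

In both cases, Lemma 7 gives the announced bound.

In case (b), all nonzero blocks of $\hat{\boldsymbol\alpha}$ have norm $\nu$. If $\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|\le\|\hat{\boldsymbol\alpha}\|/5$, the set $\tilde S=\{i:\|\boldsymbol\alpha_i\|>\nu/2\}$ satisfies $|\tilde S\triangle S|\,\nu^2/4\le|S|\,\nu^2/25$. Hence $|\tilde S\triangle S|\le|S|/6$, which proves the last assertion. ∎

### B.3. Algorithm

Factor $\mathbf K_0=\Phi^\top\Phi$, with $\Phi\boldsymbol\alpha=\sum_i\Phi_i\boldsymbol\alpha_i$. Each $\Phi_i$ has operator norm at most 1. If $P$ is the orthogonal projector onto the sum of the ranges of the $\Phi_i$, $i\in W$, then $\mathbf K_W=\Phi^\top P\Phi$.

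For a state $(W,\mu)$, let $\boldsymbol\alpha$ solve (P3) and define

$$
\boldsymbol z=\kappa(I-P)\Phi\hat{\boldsymbol\alpha},\qquad e_i=\frac{\|\Phi_i^\top\boldsymbol z\|}\mu,\qquad v_i=\frac{\|\boldsymbol\alpha_i\|}\mu,\qquad\hat v_i=\frac{\|\hat{\boldsymbol\alpha}_i\|}\mu .
$$

**Lemma 8.** *In every state,*

$$
\sum_{i\notin W}v_i(1-e_i)\ \le\ \sum_{i\in S\setminus W}\hat v_i-\frac{\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|^2}{\mu^2}-\frac{\|\boldsymbol z\|^2}{\kappa\mu^2}.\tag{4}
$$

*In particular, if $S\subseteq W$, then $\boldsymbol\alpha=\hat{\boldsymbol\alpha}$ and Algorithm 1 stops.*

**Proof.** Let $R(\boldsymbol\alpha)=\sum_{i\notin W}\|\boldsymbol\alpha_i\|$. By optimality, for some $\boldsymbol s\in\partial R(\boldsymbol\alpha)$,

$$
-\kappa\Phi^\top\Phi\hat{\boldsymbol\alpha}\in\partial G(\hat{\boldsymbol\alpha}),\qquad-\kappa\Phi^\top P\Phi\boldsymbol\alpha-\mu\boldsymbol s\in\partial G(\boldsymbol\alpha).
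$$

Strong monotonicity of $\partial G$ gives

$$
\begin{aligned}
\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|^2&\le\big\langle\boldsymbol z-\kappa P\Phi(\boldsymbol\alpha-\hat{\boldsymbol\alpha}),\ \Phi(\boldsymbol\alpha-\hat{\boldsymbol\alpha})\big\rangle-\mu\langle\boldsymbol s,\boldsymbol\alpha-\hat{\boldsymbol\alpha}\rangle\\
&\le\langle\boldsymbol z,\Phi\boldsymbol\alpha\rangle-\|\boldsymbol z\|^2/\kappa-\mu\big(R(\boldsymbol\alpha)-R(\hat{\boldsymbol\alpha})\big).
\end{aligned}
$$

Since $\Phi_i^\top\boldsymbol z=0$ for $i\in W$, we have $\langle\boldsymbol z,\Phi\boldsymbol\alpha\rangle\le\mu^2\sum_{i\notin W}v_ie_i$. Dividing by $\mu^2$ yields (4). If $S\subseteq W$, then $\boldsymbol z=0$, and (4) forces $\boldsymbol\alpha=\hat{\boldsymbol\alpha}$. ∎

**Proof of Theorem 2.** For $x>0$, let $\varphi(x)=(x-x^2)_+$ and $F(x)=\sum_{l\ge0}\varphi(2^lx)$. Then $F(2x)=F(x)-\varphi(x)$, and

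$$
0\le F(x)\le\max_{0\le y\le1}\sum_{l\ge0}\big(2^{-l}y-4^{-l}y^2\big)=\max_{0\le y\le1}\Big(2y-\frac43y^2\Big)=\frac34 .
$$

We also need the inequality

$$
x-(x-v)^2-2v-\varphi(x)\le-(x-1)_+\qquad(x>0,\ v\ge0).\tag{5}
$$

It holds because the left side equals $-v^2-2v(1-x)$ for $x\le1$, and $1-x-(x-v-1)^2$ for $x\ge1$.

*The potential.* Define

$$
V=|W|+\frac{\|\boldsymbol z\|^2}{\mu^2}+\sum_{i\in S\setminus W}\big(4+3\kappa F(\hat v_i)\big).
$$

Since $G(\hat{\boldsymbol\alpha})+\frac\kappa2\|\Phi\hat{\boldsymbol\alpha}\|^2\le G(0)=0$, the initial state satisfies $\|\boldsymbol z\|^2\le-2\kappa\min G\le\mu_0^2$. The initial potential is therefore

$$
V_0\le1+\Big(4+\frac94\kappa\Big)|S|.
$$

*One iteration.* Adding $i$ to $W$ replaces $\boldsymbol z$ by a vector whose squared norm is at most

$$
\|\boldsymbol z-\Phi_i\Phi_i^\top\boldsymbol z\|^2\le\|\boldsymbol z\|^2-\mu^2e_i^2.
$$

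The change in $V$ is then at most

$$
1-e_i^2-4\,\mathrm I_{i\in S}\le2(1-e_i)-4\,\mathrm I_{i\in S}.
$$

Halving $\mu$ changes $V$ by $3\|\boldsymbol z\|^2/\mu^2-3\kappa\sum_{i\in S\setminus W}\varphi(\hat v_i)$.

As $\omega_i=\frac32\kappa v_i$, the expected change $\mathbb E\Delta V$, given the current state, satisfies

$$
\begin{aligned}
\frac{Z\,\mathbb E\Delta V}{3\kappa}&\le\sum_{i\notin W}v_i(1-e_i)+\frac{\|\boldsymbol z\|^2}{\kappa\mu^2}-\sum_{i\in S\setminus W}\big(2v_i+\varphi(\hat v_i)\big)\\
&\le\sum_{i\in S\setminus W}\big(\hat v_i-(\hat v_i-v_i)^2-2v_i-\varphi(\hat v_i)\big)\\
&\le-\sum_{i\in S\setminus W}(\hat v_i-1)_+ .
\end{aligned}\tag{6}
$$

The second line uses (4) and $\|\boldsymbol\alpha_i-\hat{\boldsymbol\alpha}_i\|\ge\mu|v_i-\hat v_i|$. The third uses (5).

*Conclusion.* If $S=\emptyset$, the algorithm stops at once. Otherwise, let $a=\min_{i\in S}\|\hat{\boldsymbol\alpha}_i\|$, and let $N$ count the halvings performed from states with $\mu\le a/2$.

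In such a state, if the algorithm does not stop, then $S\setminus W\neq\emptyset$ by Lemma 8. Inequality (6) gives $\mathbb E\Delta V\le-1/Z=-\mathbb E\Delta N$. In all other states, $\mathbb E\Delta V\le0$ and $N$ does not change. Thus $V+N$, frozen at termination, is a supermartingale.

Since $V\ge|W|$, monotone convergence shows that the final values satisfy $\mathbb E[|W|+N]\le V_0$. There are at most $2+(\log_2(\mu_0/a))_+$ other halvings. Counting the last iteration gives the bound on the expected number of iterations, and hence almost sure termination. Step 2 guarantees that the output is optimal. ∎

### B.4. Approximate quantile regression

**Proof of Theorem 4.** Here $\sigma=0$. Write $D(\boldsymbol\alpha)=H(\boldsymbol\alpha)+\frac12\|\Phi\boldsymbol\alpha\|^2$, where $H$ is known and convex. Since $-\mathbf K\hat{\boldsymbol\alpha}\in\partial H(\hat{\boldsymbol\alpha})$,

$$
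D(\boldsymbol\alpha)-D(\hat{\boldsymbol\alpha})\ge\tfrac12\|\Phi(\boldsymbol\alpha-\hat{\boldsymbol\alpha})\|^2.\tag{7}
$$

*Lower bound.* Take $q$ as in (3) and $\rho=\tau_*\sqrt p$. Set

$$
r_*=\frac{q\rho^2}{20000\,\lambda n^2\delta},\qquad r=\Big\lfloor\min\Big\{r_*,\frac n{20q}\Big\}\Big\rfloor,\qquad\nu=\rho\sqrt{r/r_*}.
$$

The assumption on $\delta$ gives $r_*\ge\max\{1,p/(\Lambda\epsilon)^2\}$. Hence $r\ge1$ and $\nu\le\min\{\rho,\sqrt r\Lambda\epsilon\}$, so case (b) of Lemma 6 applies. By (7) and Lemma 5, every $\delta$-solution satisfies

$$
\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|^2\le1600\,r\lambda n^2\delta=\frac{2q\nu^2}{25}=\frac{\|\hat{\boldsymbol\alpha}\|^2}{25}.
$$

As in the proof of Theorem 1, the expected cost is at least $nqr/90$ on some instance. The bound follows from $qr\ge\min\{qr_*/2,\ n/40\}$ and $q\ge m/40$.

*Upper bound.* Feasible blocks have norm at most $\sqrt p$. Some solution $\hat{\boldsymbol\alpha}$ therefore lies in $\mathcal A=\{\boldsymbol\alpha:\sum_i\|\boldsymbol\alpha_i\|\le L\}$, where $L=m\sqrt p$.

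Start from $\boldsymbol w_1=0$ and $H_1=0$. For $k=1,\dots,T$, with $\eta_k=2/(k+1)$:

1. Let $\boldsymbol\alpha^k$ minimize $H(\boldsymbol\alpha)+\langle\boldsymbol w_k,\Phi\boldsymbol\alpha\rangle$ over $\mathcal A$.
2. Draw $i$ with probability proportional to $\|\boldsymbol\alpha^k_i\|$, and set $\boldsymbol v_k=\big(\sum_j\|\boldsymbol\alpha_j^k\|\big)\Phi_i\boldsymbol\alpha^k_i/\|\boldsymbol\alpha^k_i\|$. If $\boldsymbol\alpha^k=0$, set $\boldsymbol v_k=0$.
3. Set $\boldsymbol w_{k+1}=(1-\eta_k)\boldsymbol w_k+\eta_k\boldsymbol v_k$ and $H_{k+1}=(1-\eta_k)H_k+\eta_kH(\boldsymbol\alpha^k)$.

Only $\Phi^\top\boldsymbol w_k$ is needed, so each step reads at most one new column. Moreover, $\boldsymbol v_k$ has conditional mean $\Phi\boldsymbol\alpha^k$, and $\|\boldsymbol v_k\|,\|\boldsymbol w_k\|\le L$. Comparing $\boldsymbol\alpha^k$ with $\hat{\boldsymbol\alpha}$ in Step 1 gives

$$
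H(\boldsymbol\alpha^k)+\langle\boldsymbol w_k,\Phi\boldsymbol\alpha^k\rangle-\tfrac12\|\boldsymbol w_k\|^2\le D(\hat{\boldsymbol\alpha}).
$$

Let $\Delta_k=\mathbb E[H_k+\frac12\|\boldsymbol w_k\|^2]-D(\hat{\boldsymbol\alpha})$. Expanding $\|\boldsymbol w_{k+1}\|^2$ yields $\Delta_{k+1}\le(1-\eta_k)\Delta_k+2\eta_k^2L^2$. Multiplying by $k(k+1)$ and summing, we get $\Delta_{T+1}\le8L^2/(T+1)$.

Return $\bar{\boldsymbol\alpha}=\sum_k\pi_k\boldsymbol\alpha^k$, where $\pi_k=2k/(T(T+1))$. The vector

$$
\boldsymbol n=\boldsymbol w_{T+1}-\Phi\bar{\boldsymbol\alpha}=\sum_k\pi_k(\boldsymbol v_k-\Phi\boldsymbol\alpha^k)
$$

is a sum of martingale differences. Thus $\mathbb E\boldsymbol n=0$ and $\mathbb E\|\boldsymbol n\|^2\le2L^2/(T+1)$.

By convexity, $H(\bar{\boldsymbol\alpha})\le H_{T+1}$ and $\frac12\|\Phi\bar{\boldsymbol\alpha}\|^2\le\frac12\|\boldsymbol w_{T+1}\|^2-\langle\Phi\bar{\boldsymbol\alpha},\boldsymbol n\rangle$. With (7), the expected gap $\bar\Delta=\mathbb ED(\bar{\boldsymbol\alpha})-D(\hat{\boldsymbol\alpha})$ therefore satisfies

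$$
\bar\Delta\le\Delta_{T+1}-\mathbb E\langle\Phi(\bar{\boldsymbol\alpha}-\hat{\boldsymbol\alpha}),\boldsymbol n\rangle\le\Delta_{T+1}+\tfrac12\bar\Delta+\mathbb E\|\boldsymbol n\|^2 .
$$

So $\bar\Delta\le20L^2/(T+1)$. By Markov's inequality, $T=\lceil60pm^2/(\lambda n^2\delta)\rceil$ steps give a $\delta$-solution with probability at least $2/3$. The cost is at most $n\min\{n,T\}$, which has the announced order since $pm^2/(\lambda n^2\delta)\ge1$. ∎
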